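\documentclass[1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{frontmatter}
\title{Convergence of non-intrusive model combination\\ by two telescoping sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two classes of models can be combined by fitting each in turn to what the other leaves unexplained. For closed subspaces of a Hilbert space, Wu, Chamoin and Li showed that this iteration converges to the best additive model, at a rate set by the angle between the subspaces, and they derived bounds for predicted trajectories. The standard route to this result passes through von Neumann's alternating projection theorem, Aronszajn's estimate, and the invariance of the angle under orthogonal complementation. We give a self-contained proof that uses none of the three. It applies the Pythagorean theorem twice: one telescoping sum gives convergence, and a second gives the sharp rate. The proof holds in any dimension, does not need the sum of the subspaces to be closed, and improves the a posteriori constant. We also state the norm convention implicit in the original trajectory bounds, and show that they can fail without it.
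\end{abstract}
\end{frontmatter}

\section{Introduction}

A dynamical system is often best described by a sum of two models, such as a linear diffusion term and a learned reaction term. When each class has its own fitting routine, it is natural to call the two routines alternately. In statistics this is known as backfitting~\cite{BHT}. Wu, Chamoin and Li~\cite{WCL} proposed it as a non-intrusive way to learn dynamics. Their main result, Theorems~1 and~2 of~\cite{WCL}, gives convergence and error estimates when the hypothesis spaces $\cG$ and $\cH$ are closed subspaces.

The existing analysis regards the residuals as alternating projections onto $\cG^\perp$ and $\cH^\perp$, and it meets two difficulties. The first is convergence in norm, which is von Neumann's theorem~\cite{vN}. The proof in~\cite{WCL} extracts a convergent subsequence from a bounded sequence, and so applies as written only in finite dimensions. General proofs include von Neumann's own, a geometric one~\cite{KR}, one by the spectral theorem~\cite{Ginat}, and a short one that combines Kakutani's lemma with a range--kernel decomposition~\cite{NS}. The second difficulty is the rate. Aronszajn's estimate~\cite{Aronszajn}, which is sharp~\cite{KW}, involves the cosine $c(\cG^\perp,\cH^\perp)$, whereas the theorem concerns $c(\cG,\cH)$. The equality of these numbers is used without proof in~\cite{WCL}, and is a theorem in its own right~\cite{Deutsch}. The shortest proof of it known to us is the recent one of Bauschke, Khan and Moursi~\cite{BKM}.

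In this work we avoid both difficulties by following vectors that lie in $\cG$ and $\cH$ themselves. Let $r_j$ be the error after $j$ fits. Let $u_j$ be the error of the component just fitted, relative to a fixed optimal decomposition, and let $d_j$ be the correction just made to that component. Then
\begin{equation}\label{eq:idea}
\|r_j\|^2=\|u_{j-1}\|^2-\|u_j\|^2,
\qquad
\|d_j\|^2=\|r_{j-1}\|^2-\|r_j\|^2 .
\end{equation}
Summing the first identity shows that $r_j\to0$. Summing the second then shows that $\|r_j\|^2$ is the sum of the squares of all later corrections. From the third fit on, each correction is minus the projection of the previous one, so it is shorter by the factor $c(\cG,\cH)$. The errors therefore shrink by the same factor.

Several ingredients have earlier sources. The closest work is that of Borodin and Kopeck\'a~\cite[proof of Theorem~3]{BK}. They use the same decomposition $r_j=u_{j-1}+u_j$, and obtain an $O(j^{-1/2})$ bound from the monotonicity of $\|u_j\|$ and a nonlinear recurrence; see also~\cite{RZ}. Telescoping with auxiliary vectors is central to the analysis of Dykstra's algorithm~\cite{BD}. The second identity in~\eqref{eq:idea}, and the extension of convergence from a dense subspace, are standard~\cite{NS}. The one-step contraction in Lemma~\ref{lem:rate} is equivalent to the key inequality of~\cite{BKM}, which is proved there by an estimate on a dense set and an identification of its closure. Our contribution is to obtain convergence by simply summing the first identity, and then to read off the contraction from the tail sums of the second. We have not seen this argument elsewhere. The passage from functions to trajectories is the elementary recursion of~\cite{WCL}, which we include in full.

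Section~\ref{sec:prob} fixes the setting, and Section~\ref{sec:meth} states the theorems. Section~\ref{sec:ex} gives two examples and compares the proof with earlier ones, and Section~\ref{sec:concl} concludes. The complete proof is in the Appendix; its core is Lemmas~\ref{lem:conv} and~\ref{lem:rate}.

\section{Problem formulation}\label{sec:prob}

\subsection{Learning dynamics in a Hilbert space}

Let $X\subset\mathbb{R}^K$, and let $F:X\to X$ generate the trajectory $x_{k+1}=F(x_k)$ from $x_0\in X$. We regard $F$ as an element of a Hilbert space $\cF$ of maps, with norm $\|\cdot\|$, and write $|\cdot|$ for the norm of a state. Fitting a model in a closed subspace $V\subset\cF$ means applying the orthogonal projection $P_V$.

\subsection{The combined model}

Following~\cite{WCL}, we write
\[
\cG\oplus\cH=\{g+h:\ g\in\cG,\ h\in\cH\},
\]
even when $\cG\cap\cH\neq\{0\}$. Let $\tilde F$ be the projection of $F$ onto the closure of $\cG\oplus\cH$, and put
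\[
\epsilon_F=\|F-\tilde F\|=\operatorname{dist}(F,\cG\oplus\cH).
\]
Whenever $F$ has a best approximation $P_{\cG\oplus\cH}(F)$ in $\cG\oplus\cH$, it equals $\tilde F$. The task is to compute $\tilde F$ from $P_\cG$ and $P_\cH$ alone.

\section{Methodology}\label{sec:meth}

\subsection{The iterative model combination algorithm}

Set $F^0=F_\cG^0=F_\cH^0=0$ and, for $n\ge1$,
\begin{equation}\label{eq:alg}
F_\cH^n=P_\cH(F-F_\cG^{n-1}),\qquad
F_\cG^n=P_\cG(F-F_\cH^n),\qquad
F^n=F_\cG^n+F_\cH^n .
\end{equation}
This is the numbering used in the proofs of~\cite{WCL}. The pseudocode there calls the result of the first sweep $F^0$. Our estimates imply the stated ones for that numbering too, on replacing $n$ by $n+1$.

\subsection{Convergence analysis}

Let $x_k^n$ and $\tilde x_k$ be the trajectories generated from $x_0$ by $F^n$ and $\tilde F$. Their errors are $e_k^n=|x_k^n-x_k|$ and $e_k=|\tilde x_k-x_k|$.

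\begin{assumption}\label{ass}
\quad
\begin{enumerate}[label=(\arabic*)]
\item $\cG$ and $\cH$ are closed linear subspaces of $\cF$, and $\|F\|=1$.
\item The models $F^n$ are given by~\eqref{eq:alg}.
\item $|x|\le M$ for all $x\in X$.
\item (For statements about trajectories only.) The maps $f\in\cF$ are defined on a common set containing $X$ and the predicted states, and on this set
\begin{equation}\label{eq:norm}
|f(x)|\le\|f\|\,|x|,\qquad |f(x)-f(y)|\le\|f\|\,|x-y|.
\end{equation}
\end{enumerate}
\end{assumption}

Item~(4) is not listed among the assumptions of~\cite{WCL}, but both inequalities are used in the trajectory proofs there. Section~\ref{sec:norm} shows that it cannot simply be omitted. It holds for matrices with the Frobenius norm. More generally, it holds for models $f=W\Psi$ normed by the Frobenius norm of $W$, where $\Psi$ is a $1$-Lipschitz dictionary with linearly independent components and $\Psi(0)=0$.

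\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\arabic*)]
\item $\|F^n-\tilde F\|\to0$ as $n\to\infty$.
\item For each $k$, we have $x_k^n\to\tilde x_k$ as $n\to\infty$, and
\[
e_k\le[(1+\epsilon_F)^k-1]M .
\]
If $\epsilon_F=0$, then $e_k^n\to0$ for each $k$.
\end{enumerate}
\end{theorem}

The speed of convergence depends on the angle between the two spaces once their common part is removed.

\begin{definition}[Cosine of the Friedrichs angle]\label{def:c}
The number $c=c(\cG,\cH)\in[0,1]$ is the supremum of $|\langle g,h\rangle|$ over all $g\in\cG$ and $h\in\cH$ that have norm at most $1$ and are orthogonal to $\cG\cap\cH$.
\end{definition}

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumption~\ref{ass} hold, let $n,k\ge1$, and put $\Delta_n=\|F^n-F^{n-1}\|$. Bounds with denominator $1-c^2$ are asserted for $c<1$.
\begin{enumerate}[label=(\arabic*)]
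\item $\|F^n-\tilde F\|\le c^{2n-1}$.
\item $e_k^n\le[(1+c^{2n-1}+\epsilon_F)^k-1]M$.
\item If $F\in\cG\oplus\cH$, or merely $\epsilon_F=0$, then
\begin{equation}\label{eq:post1}
e_k^n\le\big[(1+\|F-F^n\|)^k-1\big]M
\le\Big[\Big(1+\frac{c}{1-c^2}\Delta_n\Big)^k-1\Big]M .
\end{equation}
If in addition $k\|F-F^n\|\le1$, then
\begin{equation}\label{eq:post2}
e_k^n\le k^2M\|F-F^n\|\le k^2M\frac{c}{1-c^2}\Delta_n .
\end{equation}
For $n\ge2$, the constant $c/(1-c^2)$ can be replaced by $c^2/(1-c^2)$.
\end{enumerate}
\end{theorem}

These are Theorems~1 and~2 of~\cite{WCL}, with the improved constant added. For~\eqref{eq:post2}, the original statement also assumes $kc^2\Delta_n/(1-c)<1$. We do not need this condition. For $n\ge2$ it implies $k\|F-F^n\|\le1$ by~\eqref{eq:stop2} below, so it may be used instead. The theorems are proved in \ref{app:conv} and \ref{app:rate}.

\section{Examples}\label{sec:ex}

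\subsection{Two lines in the plane}

Let $\cF$ be two-dimensional, let $\cG$ and $\cH$ be distinct lines through the origin, and let $F$ be a unit vector orthogonal to $\cH$. The first fit does nothing, and each later fit multiplies the length of the error by $c$. Hence $\|F-F^n\|=c^{2n-1}$. For $n\ge2$ we also have $F-F^n=c^2(F-F^{n-1})$, which gives $\|F-F^n\|=c^2\Delta_n/(1-c^2)$. Thus the a priori rate and the improved a posteriori bound on $\|F-F^n\|$ are both attained.

\subsection{The role of the norm}\label{sec:norm}

Let $X=\{(1,0),(0,1)\}$, so that $M=1$. Let $\cF$ consist of the $2\times2$ matrices, with the mean square norm $\|A\|^2=\frac12\sum_{x\in X}|Ax|^2$. Take $F=I$ and $\cG=\cH=\operatorname{span}\{\operatorname{diag}(1,0)\}$. Items (1)--(3) of Assumption~\ref{ass} hold, with $\tilde F=\operatorname{diag}(1,0)$ and $\epsilon_F=1/\sqrt2$. Starting from $x_0=(0,1)$, however, we get $e_1=1>\epsilon_FM$. So the trajectory bound of Theorem~\ref{thm:conv} is false for a general Hilbert norm. The estimates of $\|F^n-\tilde F\|$ hold for every Hilbert norm.

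\subsection{Discussion}

The proof uses the Pythagorean theorem, the linearity of projections, and one approximation of $\tilde F$ by a sum $g+h$. That approximation is unnecessary when the best additive model exists. There is no compactness, spectral theory, range--kernel decomposition or computation of operator norms, and the cases $c<1$ and $c=1$ are treated together.

The three classical results on the standard route become consequences. Since $(\cG\oplus\cH)^\perp=\cG^\perp\cap\cH^\perp$, Lemma~\ref{lem:conv} gives von Neumann's theorem for $\cG^\perp$ and $\cH^\perp$. Next, take $r_0\in\cH^\perp$ orthogonal to $\cG^\perp\cap\cH^\perp$. Then $r_1=r_0$, and Lemma~\ref{lem:rate} gives $\|P_{\cG^\perp}r_0\|\le c\|r_0\|$. Hence $c(\cG^\perp,\cH^\perp)\le c(\cG,\cH)$, and exchanging the two pairs gives equality. Theorem~\ref{thm:rate}(1) is then Aronszajn's estimate.

The argument is specific to two linear spaces. With three or more, a correction is no longer determined by the preceding one alone.

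\section{Conclusion}\label{sec:concl}

The convergence theory of iterative model combination follows from two telescoping sums. The squared errors add up to at most the squared initial error of one component, which proves convergence. The squared corrections add up to the current squared error, which turns the definition of the angle into the sharp rate.

\begin{thebibliography}{99}
\bibitem{WCL} S. Wu, L. Chamoin, Q. Li, Non-intrusive model combination for learning dynamical systems, Physica D (2024); arXiv:2311.02967.
\bibitem{BHT} A. Buja, T. Hastie, R. Tibshirani, Linear smoothers and additive models, Ann. Statist. 17 (1989) 453--510.
\bibitem{vN} J. von Neumann, On rings of operators. Reduction theory, Ann. of Math. 50 (1949) 401--485.
\bibitem{KR} E. Kopeck\'a, S. Reich, A note on the von Neumann alternating projections algorithm, J. Nonlinear Convex Anal. 5 (2004) 379--386.
\bibitem{Ginat} O. Ginat, The method of alternating projections, arXiv:1809.05858 (2018).
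\bibitem{NS} A. Netyanun, D.C. Solmon, Iterated products of projections in Hilbert space, Amer. Math. Monthly 113 (2006) 644--648.
\bibitem{Aronszajn} N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337--404.
\bibitem{KW} S. Kayalar, H.L. Weinert, Error bounds for the method of alternating projections, Math. Control Signals Systems 1 (1988) 43--59.
\bibitem{Deutsch} F. Deutsch, The angle between subspaces of a Hilbert space, in: Approximation Theory, Wavelets and Applications, Kluwer, 1995, pp. 107--130.
\bibitem{BKM} H.H. Bauschke, A. Khan, W.M. Moursi, A short proof of Friedrichs angle duality, arXiv:2612.05052 (2026).
\bibitem{BK} P.A. Borodin, E. Kopeck\'a, Alternating projections, remotest projections, and greedy approximation, arXiv:1911.06176 (2019).
\bibitem{RZ} S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843 (2022).
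\bibitem{BD} J.P. Boyle, R.L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in: Advances in Order Restricted Statistical Inference, Lecture Notes in Statistics 37, Springer, 1986, pp. 28--47.
\end{thebibliography}

\appendix
\section{Proof}

Put $V_j=\cH$ for odd $j$ and $V_j=\cG$ for even $j$, and write $P_j=P_{V_j}$. For any $r_0$ in the closure of $\cG\oplus\cH$, define
\begin{equation}\label{eq:r}
r_j=(I-P_j)r_{j-1},\qquad j\ge1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\begin{lemma}\label{lem:conv}
$r_j\to0$ as $j\to\infty$.
\end{lemma}

\begin{proof}
The maps $r_0\mapsto r_j$ are linear and have norm at most $1$. By density, it therefore suffices to treat $r_0=g+h$ with $g\in\cG$ and $h\in\cH$.

Put $u_{-1}=h$, $u_0=g$, and $u_j=-P_ju_{j-1}$ for $j\ge1$, so that $u_j\in V_j$ throughout. We have $r_0=u_{-1}+u_0$. If $r_{j-1}=u_{j-2}+u_{j-1}$, then, since $u_{j-2}\in V_j$,
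\[
r_j=(I-P_j)u_{j-1}=u_{j-1}+u_j .
\]
By induction this holds for all $j\ge1$. The Pythagorean theorem gives $\|r_j\|^2=\|u_{j-1}\|^2-\|u_j\|^2$, and so $\sum_{j\ge1}\|r_j\|^2\le\|g\|^2<\infty$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
(1) Since $F-\tilde F$ is orthogonal to $\cG$ and $\cH$, we may replace $F$ by $\tilde F$ in~\eqref{eq:alg}. The two updates then read
\begin{align*}
\tilde F-F_\cG^{n-1}-F_\cH^n&=(I-P_\cH)(\tilde F-F^{n-1}),\\
\tilde F-F^n&=(I-P_\cG)(\tilde F-F_\cG^{n-1}-F_\cH^n),
\end{align*}
because $I-P_\cH$ annihilates $F_\cH^{n-1}$ and $I-P_\cG$ annihilates $F_\cG^{n-1}$. Taking $r_0=\tilde F$, we obtain
\begin{equation}\label{eq:link}
\tilde F-F^n=r_{2n},\qquad n\ge0,
\end{equation}
and Lemma~\ref{lem:conv} applies.

(2) For $f,\hat f\in\cF$, the inequalities~\eqref{eq:norm} give
\begin{equation}\label{eq:step}
|f(y)-\hat f(x)|\le\|f\|\,|y-x|+\|f-\hat f\|\,|x| .
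\end{equation}
Take $f=F^n$, $\hat f=\tilde F$, $y=x_k^n$ and $x=\tilde x_k$. Part~(1) and induction on $k$ show that $x_k^n\to\tilde x_k$.

Now let $y_k$ be the trajectory from $x_0$ of $f=\tilde F$ or $f=F^n$, and put $\delta=\|f-F\|$. Then $\|f\|\le1+\delta$ and $|x_k|\le M$, so~\eqref{eq:step} with $\hat f=F$ gives
\[
M+|y_{k+1}-x_{k+1}|\le(1+\delta)\,(M+|y_k-x_k|).
\]
As $y_0=x_0$, it follows that
\begin{equation}\label{eq:traj}
|y_k-x_k|\le[(1+\|f-F\|)^k-1]M .
\end{equation}
The choice $f=\tilde F$ gives the bound on $e_k$. If $\epsilon_F=0$, then $e_k^n\to e_k=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{lemma}\label{lem:rate}
$\|r_{j+1}\|\le c\,\|r_j\|$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Put $d_i=r_{i-1}-r_i=P_ir_{i-1}\in V_i$. The Pythagorean theorem gives $\|d_i\|^2=\|r_{i-1}\|^2-\|r_i\|^2$. Since $r_i\to0$, summation yields
\begin{equation}\label{eq:tail}
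\|r_j\|^2=\sum_{i>j}\|d_i\|^2 .
\end{equation}
Let $i\ge2$. The vectors $r_{i-1},r_i,r_{i+1}$ are orthogonal to $\cG\cap\cH$, and hence so are $d_i$ and $d_{i+1}$. Moreover $r_{i-1}\perp V_{i-1}=V_{i+1}$, so
\[
d_{i+1}=P_{i+1}(r_{i-1}-d_i)=-P_{i+1}d_i .
\]
By Definition~\ref{def:c}, $\|d_{i+1}\|^2=|\langle d_i,d_{i+1}\rangle|\le c\,\|d_i\|\,\|d_{i+1}\|$. Thus $\|d_{i+1}\|\le c\,\|d_i\|$. Squaring and summing over $i>j$ proves the lemma, by~\eqref{eq:tail}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Take $r_0=\tilde F$, so that~\eqref{eq:link} holds.

(1) Lemma~\ref{lem:rate} gives $\|r_{2n}\|\le c^{2n-1}\|r_1\|$, and $\|r_1\|\le\|\tilde F\|\le\|F\|=1$.

(2) Apply~\eqref{eq:traj} to $f=F^n$, using $\|F^n-F\|\le c^{2n-1}+\epsilon_F$.

(3) We have $\Delta_n=\|r_{2n-2}-r_{2n}\|$. Applying $I-P_\cH$ to this difference, and then Lemma~\ref{lem:rate}, we find
\[
\Delta_n\ge\|r_{2n-1}-r_{2n+1}\|\ge\|r_{2n-1}\|-\|r_{2n+1}\|\ge(1-c^2)\|r_{2n-1}\| .
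\]
Since $\|r_{2n}\|\le c\,\|r_{2n-1}\|$, this gives
\begin{equation}\label{eq:stop1}
\|\tilde F-F^n\|\le\frac{c}{1-c^2}\,\Delta_n .
\end{equation}
For $n\ge2$ we have $\|r_{2n}\|\le c^2\|r_{2n-2}\|\le c^2(\|r_{2n}\|+\Delta_n)$, and therefore
\begin{equation}\label{eq:stop2}
\|\tilde F-F^n\|\le\frac{c^2}{1-c^2}\,\Delta_n .
\end{equation}
Now let $\epsilon_F=0$, so that $\tilde F=F$, and put $\delta=\|F-F^n\|$. Then~\eqref{eq:traj} and~\eqref{eq:stop1} give~\eqref{eq:post1}. If $k\delta\le1$, then
\[
(1+\delta)^k-1=\sum_{i=1}^k\binom{k}{i}\delta^i\le\sum_{i=1}^k(k\delta)^i\le k^2\delta,
\]
which gives~\eqref{eq:post2}. Using~\eqref{eq:stop2} in place of~\eqref{eq:stop1} gives the improved constant.
\end{proof}

\end{document}
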